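# Fooled but Not Harmed: A Short Proof Without Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker with bounded payoffs is offered a theory about a sequence of outcomes that she cannot influence. Echenique and Shmaya showed that some test passes a true theory with probability one and also protects her from false ones: under her own beliefs, her expected loss from following the theory, on the event that it passes, vanishes as she becomes patient. Their proof rests on the Blackwell–Dubins merging theorem. We give a short proof of the full result that uses no merging, martingales or conditional probabilities. It needs only the Radon–Nikodym theorem and the approximation of an integrable function by functions of finitely many outcomes.

## 1. Introduction

A shopkeeper must decide every morning how much to stock. She has her own beliefs $\pi$ about demand, and a consultant offers her a rival theory $\nu$. She is willing to act on the theory if she can also test it. The consultant wants to pass whenever he is right. The shopkeeper suspects that he is wrong, and wants to lose little in the event that he passes anyway.

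Echenique and Shmaya (2007) prove that one test meets both demands, in the limit as the decision maker becomes patient. We give a simpler proof of their theorem, based on the following observation. A strategy that is optimal under $\nu$ is optimal at each history separately. So if $\nu$ is reweighted by a nonnegative function of the first $m$ outcomes, the strategy remains optimal from period $m$ on. On a set of $\nu$-probability one, $\pi$ is a reweighting of $\nu$ by a density, and every density is close to a function of finitely many outcomes. It is therefore safe to accept the theory on that set.

**Earlier work.** The theorem and the test are due to Echenique and Shmaya, and theirs is the only earlier proof that we know. They obtain the acceptance set from the Lebesgue decomposition and invoke the merging theorem of Blackwell and Dubins (1962). A further martingale argument extends that theorem to measures that are absolutely continuous only on a subset. Finally, they isolate the realizations on which the two posteriors are close, and move continuation payoffs from one posterior to the other and back. They note that weak merging (Kalai and Lehrer, 1994) would also serve. We keep their acceptance set and replace all the later steps with one estimate, inequality (4) below.

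Our ingredients are standard. The comparison of a strategy with a deviation at a single history is familiar from dynamic programming. Approximating a density by functions of finite histories is also the idea behind Blackwell and Dubins' theorem. They need a particular sequence of approximations to converge almost surely, whereas we need only one approximation in mean, whose existence we prove in a few lines.

Two other papers are close in method. Miller and Sanchirico (1999) reprove merging by turning persistent disagreement into a sequence of uncorrelated bets that each side expects to win in the long run. Hutter (2009, Lemma 3) derives merging on a subset from the Blackwell–Dubins theorem. Both establish that forecasts converge to each other, a step that our proof omits. For related tests that compare two experts, see Al-Najjar and Weinstein (2008) and Kavaler and Smorodinsky (2019). For contracts between an expert and a decision maker, see Olszewski and Pęski (2011).

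## 2. Model and Notation

We use the model of Echenique and Shmaya. There is a finite or countable set $Z$ of outcomes, a finite set $A$ of actions, and a payoff function $r:Z\times A\to[0,1]$. Realizations are sequences $\omega=(z_0,z_1,\dots)\in\Omega=Z^{\mathbb N}$, and $\omega|_n=(z_0,\dots,z_{n-1})$ is the history before period $n$. A history $s\in Z^n$ determines the cylinder $N_s=\{\omega:\omega|_n=s\}$. The cylinders generate the Borel sets of $\Omega$, and $\Delta(\Omega)$ is the set of Borel probability measures.

A *strategy* $f$ assigns an action to each finite history. With discount factor $\lambda\in(0,1)$, it earns

$$R_\lambda(\omega,f)=(1-\lambda)\sum_{n\ge0}\lambda^n\, r\big(z_n,f(\omega|_n)\big).$$

Inside integrals we write $R_\lambda(f)$. For $\mu\in\Delta(\Omega)$, a strategy is *$\mu$-optimal* if it maximizes $\int R_\lambda(f)\,d\mu$. This property does not depend on $\lambda$ (see Remark 1), and our proof only uses that it holds for some $\lambda$.

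A *test* $T$ assigns to each theory $\nu\in\Delta(\Omega)$ the set $T(\nu)\subseteq\Omega$ of realizations on which $\nu$ passes. It is *type-I error free* if $\nu(T(\nu))=1$ for all $\nu$.

## 3. Conservatism

Let $\pi\in\Delta(\Omega)$ be the decision maker's beliefs. Suppose that she gives up a $\pi$-optimal strategy $g$ in favor of a $\nu$-optimal strategy $f$. Her expected loss on the event that $\nu$ passes is

$$H_\lambda(\nu,f,g)=\int_{T(\nu)}\big(R_\lambda(g)-R_\lambda(f)\big)\,d\pi .$$

The test is *$\pi$-conservative* if, for every $\nu$ and all such $f$ and $g$,

$$\lim_{\lambda\to1}H_\lambda(\nu,f,g)\le0. \tag{1}$$

**Theorem 1** (Echenique and Shmaya). *For every $\pi\in\Delta(\Omega)$, some test is both type-I error free and $\pi$-conservative.*

The proof gives slightly more. For every $\nu$ and $\epsilon>0$ there is an $m$, depending only on $\pi$, $\nu$ and $\epsilon$, such that

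$$|H_\lambda(\nu,f,g)|\le 1-\lambda^m+\epsilon \tag{2}$$

for every $\lambda$, every $\nu$-optimal $f$ and every $\pi$-optimal $g$. Thus the limit in (1) exists and is zero, uniformly over the optimal strategies. Neither the test nor $m$ depends on $A$ or $r$.

## 4. Proofs

### 4.1. Preliminaries

We use the Radon–Nikodym theorem: if $\alpha$ and $\beta$ are finite measures and every $\beta$-null set is $\alpha$-null, then $d\alpha=p\,d\beta$ for a measurable function $p$ with values in $[0,\infty)$.

We also use the following textbook fact, whose proof we include for completeness.

**Lemma 1.** *Let $\mu\in\Delta(\Omega)$, let $h\ge0$ be $\mu$-integrable, and let $\epsilon>0$. There are an $m$ and a bounded function $\varphi\ge0$, depending only on $\omega|_m$, such that $\int|h-\varphi|\,d\mu\le\epsilon$.*

*Proof.* The bounded functions that depend on finitely many outcomes form a linear space. Let $V$ be its closure in $L^1(\mu)$. The class of Borel sets whose indicators lie in $V$ contains $\Omega$ and all cylinders, and is closed under complements and countable disjoint unions. Any two cylinders are nested or disjoint, so by Dynkin's lemma this class contains every Borel set. Hence $V$ contains all simple functions, and therefore contains $h$. Since $h\ge0$, replacing an approximation by its positive part does not increase the error. $\square$

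### 4.2. Proof of Theorem 1

**Lemma 2.** *Let $\mu\in\Delta(\Omega)$, let $h\ge0$ satisfy $\int h\,d\mu\le1$, and let $\epsilon>0$. There is an $m$, depending only on $\mu$, $h$ and $\epsilon$, such that*

$$\int h\,\big(R_\lambda(g)-R_\lambda(f)\big)\,d\mu\le1-\lambda^m+\epsilon$$

*for every $\lambda$, every $\mu$-optimal $f$ and every strategy $g$.*

*Proof.* Take $m$ and $\varphi$ from Lemma 1. Let

$$d_n(\omega)=r\big(z_n,g(\omega|_n)\big)-r\big(z_n,f(\omega|_n)\big)\in[-1,1].$$

Changing the action of $f$ to $g(s)$ at a single history $s\in Z^n$ changes its discounted payoff by a positive constant times $\mathbf 1_{N_s}d_n$. Since $f$ is $\mu$-optimal,

$$\int_{N_s}d_n\,d\mu\le0\qquad\text{for all } n \text{ and all } s\in Z^n. \tag{3}$$

Let $n\ge m$. The cylinders $N_s$ with $s\in Z^n$ partition $\Omega$, and $\varphi$ is a nonnegative constant on each of them. So (3) gives $\int\varphi\,d_n\,d\mu\le0$, and hence

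$$\int h\,d_n\,d\mu\;\le\;\int(h-\varphi)\,d_n\,d\mu\;\le\;\int|h-\varphi|\,d\mu\;\le\;\epsilon. \tag{4}$$

For $n<m$ we have $\int h\,d_n\,d\mu\le\int h\,d\mu\le1$. By dominated convergence,

$$\int h\,\big(R_\lambda(g)-R_\lambda(f)\big)\,d\mu=(1-\lambda)\sum_{n\ge0}\lambda^n\int h\,d_n\,d\mu\le1-\lambda^m+\epsilon.\qquad\square$$

*Proof of Theorem 1.* Given $\nu$, let $p$ and $q$ be densities of $\pi$ and $\nu$ with respect to $\pi+\nu$, and set

$$T(\nu)=\{q>0\}.$$

Then $\nu(T(\nu))=1$, so $T$ is type-I error free. Let $h=p/q$ on $T(\nu)$ and $h=0$ elsewhere. Since $hq=\mathbf 1_{T(\nu)}\,p$, we have

$$h\,d\nu=\mathbf 1_{T(\nu)}\,d\pi. \tag{5}$$

In particular $\int h\,d\nu\le1$. Fix $\epsilon>0$, and let $f$ be $\nu$-optimal and $g$ be $\pi$-optimal. By (5), Lemma 2 with the measure $\nu$ and the weight $h$ gives

$$H_\lambda(\nu,f,g)\le1-\lambda^{m_1}+\epsilon$$

for some $m_1$. Lemma 2 with the measure $\pi$, the weight $\mathbf 1_{T(\nu)}$, and the roles of $f$ and $g$ exchanged gives

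$$-H_\lambda(\nu,f,g)\le1-\lambda^{m_2}+\epsilon$$

for some $m_2$. This proves (2) with $m=\max(m_1,m_2)$. Letting $\lambda\to1$ and then $\epsilon\to0$ yields (1). $\square$

**Remark 1.** Condition (3) does not involve the discount factor. If it holds for every $g$, then summing it over $s$ and $n$ with weights $(1-\lambda)\lambda^n$ shows that $f$ is optimal at $\lambda$. So a strategy that is $\mu$-optimal for one discount factor is $\mu$-optimal for all of them.

**Remark 2.** The second use of Lemma 2 serves only to show that the limit exists and is zero. The first already gives $\limsup_{\lambda\to1}H_\lambda(\nu,f,g)\le0$, which is the conclusion reached in the original proof, and it does so for every strategy $g$.

## 5. Concluding remarks

Echenique and Shmaya also study a society of decision makers. There they need conservatism for every test whose acceptance sets are Borel, have $\nu(T(\nu))=1$, and satisfy $\pi(B\cap T(\nu))=0$ whenever $\nu(B)=0$. Our proof covers all these tests: the Radon–Nikodym theorem supplies an $h$ satisfying (5), and the rest of the argument is unchanged.

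The dependence of $m$ on $\nu$ in (2) cannot be removed in general, whichever type-I error free test is used. Let $Z=A=\{0,1\}$, let $r(z,a)$ be $1$ if $z=a$ and $0$ otherwise, and let $\pi$ be concentrated on $(0,0,\dots)$. Under $\nu_k$, let the first $k$ outcomes be independent and equal to $1$ with probability $2/3$, and let all later outcomes be $0$. The sequence $(0,0,\dots)$ is an atom of $\nu_k$, so it must belong to $T(\nu_k)$. Along this sequence a $\pi$-optimal strategy always guesses correctly, while a $\nu_k$-optimal strategy errs in exactly the first $k$ periods. The loss is $1-\lambda^k$, which tends to $1$ as $k\to\infty$ for every fixed $\lambda$.
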